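# Optimal Equivariant Canonicalization of Eigenvectors in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2024) proved that frames and canonicalizations are equivalent, and asked for the optimal canonicalization of eigenvectors when permutation equivariance is also required. We extend their equivalence to equivariance constraints, determine the optimal size at every input, and compute the optimum for eigenvectors. For $n$ nodes and any number of eigenspaces of dimension at most $d$, a deterministic algorithm finds the optimal frame and canonicalization in time $2^{O(d)}n^{O(1)}$. The exact average then takes one forward pass. For a single eigenspace the underlying task is the canonization of a point set in $\mathbb R^d$. There the best earlier fixed-parameter bound we know is $d^{O(d)}n^{O(1)}$, and it requires rational coordinates. Our bound also holds in bit complexity for algebraic inputs. As a consequence, isomorphism of lattices of rank $d$ is decidable in deterministic time $2^{O(d)}$ times a polynomial in the input length, improving the $d^{O(d)}$ bound of Haviv and Regev.

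## 1 Introduction

A network without built-in symmetry becomes invariant when it is averaged over a frame, a set of group elements chosen equivariantly from the input [1]. The main theorem of Ma et al. [2, Theorem 3.1] identifies frames $\mathcal F$ with canonicalizations $\mathcal C$, which select points of the input's orbit. Their sizes satisfy $|\mathcal F(X)|=|G_X|\,|\mathcal C(X)|$, where $G_X$ is the stabilizer.

That theorem converts one object into the other. It does not say how small they can be when a second group must be respected, or how to find the smallest. Both questions arise for Laplacian eigenvectors, where the choice of basis must be removed while node permutations are respected. Ma et al. give an optimal method without the permutation constraint. With the constraint they propose the OAP algorithm and leave optimality open. Hordan, Dym and Seppelt [3] recently gave a complete canonicalization for simple eigenvalues, but their extension to repeated eigenvalues is heuristic.

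The difficulty with a repeated eigenvalue is that the rows of its eigenvector matrix form an essentially arbitrary point set in $\mathbb R^d$. Canonizing such sets includes hypergraph isomorphism and lattice isomorphism. Methods that enumerate ordered bases pay a factor of $d!$.

In this paper we answer both questions. The optimal size follows from a short extension of the equivalence theorem (Theorem 1). Our main result is that the optimum can be computed in time single-exponential in the largest multiplicity (Theorems 2 and 3). Nothing is assumed about the part of the spectrum that is discarded.

| Method | Input | Guarantee | Time |
|---|---|---|---|
| OAP [2] | one eigenspace at a time | not optimal (Proposition 4) | $n^{O(1)}$ |
| PRiSM [3] | simple eigenvalues | canonical form | $n^{O(1)}$ |
| Evdokimov–Ponomarenko [4] | one point set | congruence test | $2^{O(d^4)}n^{O(1)}$ |
| Arvind–Rattan [5] | one rational point set | canonical form | $d^{O(d)}n^{O(1)}$ |
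| **This paper** | any number of real eigenspaces | optimal frame and canonical form | $2^{O(d)}n^{O(1)}$ |

## 2 Preliminaries

### 2.1 Frames and Canonicalizations

Let a group $G$ act on a set $V$. A *frame* assigns to each $X$ a nonempty set $\mathcal F(X)\subseteq G$ with $\mathcal F(gX)=g\mathcal F(X)$. An *orbit canonicalization* assigns a nonempty set $\mathcal C(X)\subseteq GX$ with $\mathcal C(gX)=\mathcal C(X)$. The correspondence of [2] is
$$\mathcal C_{\mathcal F}(X)=\{g^{-1}X: g\in\mathcal F(X)\},\qquad \mathcal F_{\mathcal C}(X)=\{g: g^{-1}X\in\mathcal C(X)\}.$$
The *canonical average* of a backbone $\phi$ is its mean over $\mathcal C(X)$. For finite frames it equals the frame average.

If a second group $H$ acts on $V$, then $\mathcal C$ is *$H$-equivariant* when $\mathcal C(hX)=h\mathcal C(X)$. Such a canonicalization is *optimal* if no $H$-equivariant orbit canonicalization is smaller at any input.

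### 2.2 Eigenvectors and Gram Matrices

An input is a list $U=(U_1,\dots,U_l)$ with $l\le n$, where $U_t\in\mathbb R^{n\times d_t}$ has orthonormal columns and $d_t\le d$. The group $G=\prod_t O(d_t)$ acts by $U_t\mapsto U_tg_t^\top$, and $H=S_n$ permutes rows. The Gram matrices $K_t=U_tU_t^\top$ determine the $G$-orbit. We write
$$\operatorname{Aut}(U)=\{P\in S_n: PK_tP^\top=K_t\text{ for all }t\}.$$

For real inputs we count exact arithmetic operations, comparisons, square roots and eigendecompositions of Hermitian matrices of order at most $d$. Appendix B treats bit complexity. Logarithms are to base 2.

## 3 Optimal Frames: An Exact and Effective Equivalence

In this section we find the optimal size for general groups and then state our algorithmic results. All proofs are in Appendix A.

### 3.1 The Equivalence under an Equivariance Constraint

Let $H$ be finite, with an action that commutes with that of $G$. Put
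$$\Gamma_X=\{g\in G: gX\in HX\},\qquad a(X)=[\Gamma_X:G_X].$$

**Theorem 1.** *The maps $\mathcal C\mapsto\mathcal F_{\mathcal C}$ and $\mathcal F\mapsto\mathcal C_{\mathcal F}$ are inverse bijections between $H$-equivariant orbit canonicalizations and frames satisfying $\mathcal F(hX)=\mathcal F(X)$. If $\mathcal C(X)$ meets $r$ orbits of $H$, then $\mathcal F_{\mathcal C}(X)$ consists of $r$ cosets of $\Gamma_X$, and*
$$|\mathcal C(X)|=r\,a(X),\qquad |\mathcal F_{\mathcal C}(X)|=r\,a(X)\,|G_X|.$$
*Some such $\mathcal C$ has $r=1$ at every input. Hence the optimal size is $a(X)$.*

For trivial $H$ this is the correspondence of [2]. For eigenvectors, $a(U)$ is the size of the orbit of $U$ under $\operatorname{Aut}(U)$.

### 3.2 Attaining the Optimum for Eigenvectors

The optimal set can be exponentially large, so we describe it by one member and generators of a group.

**Theorem 2 (main theorem).** *There is an optimal permutation-equivariant orbit canonicalization $\mathcal C^*$ of eigenvectors for which a deterministic algorithm computes, in time $2^{O(d)}n^{O(1)}$:*

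1. *a list $U_0$ and generators of $\operatorname{Aut}(U)$ with $\mathcal C^*(U)=\{PU_0:P\in\operatorname{Aut}(U)\}$;*
2. *the optimal frame $\mathcal F_{\mathcal C^*}(U)$, as a coset given by generators;*
3. *a representative $U^*$ of the $(G\times S_n)$-orbit of $U$ that depends only on this orbit.*

*For a permutation-equivariant backbone $\phi$, the canonical average is obtained by averaging the rows of $\phi(U_0)$ over the node orbits of $\operatorname{Aut}(U)$.*

We deduce this from a statement about arbitrary Gram matrices, which also covers point clouds.

**Theorem 3.** *Let $K_1,\dots,K_l$ be positive semidefinite Hermitian $n\times n$ matrices of rank at most $d$. In deterministic time $2^{O(d)}(nl)^{O(1)}$ one can compute generators of their common automorphism group, and a permutation matrix $P$ such that $(PK_tP^\top)_t$ depends only on the $S_n$-orbit of $(K_t)_t$.*

*If each $K_t$ has entries in an explicitly given real number field, which may depend on $t$, the number of bit operations is $2^{O(d)}$ times a polynomial in the input length.*

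Treating eigenvectors separately is known to lose information [3]. OAP also misses the optimum within one eigenspace, which answers the question in [2, Section 4.3].

**Proposition 4.** *There is a Laplacian eigenspace with orthonormal basis $U\in\mathbb R^{25\times12}$ such that $a(U)=1$ and permutation-equivariant OAP fails to select a basis.*

## 4 Constructing the Optimal Canonicalization

The algorithm canonizes larger and larger subsets of the points. Sections 4.1 and 4.2 show how to combine subsets at cost $2^{O(d)}$. Section 4.3 chooses the subsets so that only $2^{O(d)}n^{O(1)}$ combinations are needed.

### 4.1 Solved Sets and Axis Systems

A *configuration* is a finite set $Z$ with a list of Gram matrices $K_t(z,z')=\langle z_t,z'_t\rangle$ of rank at most $d$, where distinct elements have distinct tuples $(z_t)_t$. Let $E_t(Z)$ be the complex span of the vectors $z_t$. A configuration with one matrix is a *point set*.

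A *labeling* is a bijection $\lambda:Z\to\{1,\dots,|Z|\}$, and $K^\lambda$ denotes a relabeled matrix. A *labeling coset* is a set $\Lambda=\lambda A$ with $A\le\operatorname{Sym}(Z)$. It *fixes* $K$ if $K^\lambda$ is the same for all $\lambda\in\Lambda$. A configuration is *solved* once it is equipped with a labeling coset that fixes all its matrices.

Any single labeling would do this, so we also require every routine to be *natural*. This means that an isomorphism between two inputs, including any cosets supplied with them, carries one output to the other. A natural solution of a bare configuration gives its canonical form and its automorphism group. We call a routine *cheap* if it is natural and takes time $2^{O(d)}$ times a polynomial in its input size.

An *axis system* of a Hermitian space is an unordered set of mutually orthogonal complex lines that span it. Leaving the lines unordered avoids the factor $d!$.

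**Theorem 5.** *There are a constant $C$ and a nondecreasing function $Q(e)=2^{(\log 2e)^{O(1)}}$ with the following property. Let $A\le S_n$ preserve the Gram matrix of $n$ vectors spanning an $e$-dimensional space $E$. In time $2^{O(e)}n^{O(1)}$ one can compute:*

*(a) a nonempty $A$-invariant set of at most $C^e$ axis systems of $E$;*

*(b) a list of at most $e$ orbits of lines, each with at most $Q(e)$ members, that together span $E$.*

A space $F$ of dimension at most $d$ is *charted* once it is equipped with a nonempty set of at most $C^{\dim F}$ axis systems. By (a), the spans of a solved configuration can be charted cheaply (see Appendix A.3).

### 4.2 Combining Solved Sets

**Lemma 6.** *The following tasks are cheap.*

*(i) Solve $Z_1\cup Z_2$, given an ordered pair of solved subsets of a configuration.*

*(ii) Solve $\bigcup_{y\in Y}Z_y$, given solved subsets $Z_y$ of a configuration, indexed by a finite subset $Y$ of a charted space.*

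*(iii) Solve a configuration, given a list of maps into charted spaces that jointly separate its elements. In particular, solve a subset of a solved configuration.*

*(iv) Solve a point set, given a connected graph on it whose closed neighborhoods are solved.*

### 4.3 Closest Pairs and Compression

Part (iv) reduces a point set to neighborhoods in its closest-pair graph. Nearest neighbors of a point are separated by an angle with cosine at most $1/2$. After $j$ nested passages to nearest neighbors, the cosine is at most $1/(j+1)$. Few vectors can be separated this well.

**Lemma 7.** *A set of unit vectors in $\mathbb R^{2d}$ with pairwise inner products at most $1/(j+1)$, where $j\ge1$, has at most $M(j)$ members, with*
$$\log M(j)=O\big((d\,j^{-3/2}+1)\log 2j\big).$$

The closest-pair graph may be disconnected, so the reduction must work with solved clusters of points. It then bounds the number of clusters, but not their sizes.

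**Lemma 8.** *Let $j\ge1$. A point set of size $N$ can be solved naturally with $(j+1)N^{2j}$ cheap steps and at most $N^{2j}$ calls to a natural routine that solves a subset partitioned into at most $M(j)$ solved parts.*

Theorem 5(b) removes the dependence on cluster sizes, by replacing each cluster with a few lines.

**Lemma 9.** *A point set partitioned into $M$ solved parts can be solved by a cheap routine that makes at most $dM^2Q(d)$ calls to a natural solver for point sets of size at most $MQ(d)$.*

> **Algorithm 1: Solve$(X,s)$, started with $s=0$**
>
> 1. If $s>\lceil\frac23\log d\rceil$, apply Babai's canonization algorithm [6] to the Gram matrix of $X$ and return.
> 2. Otherwise apply Lemma 8 with $j=2^s$.
> 3. Answer each of its calls by Lemma 9, using Solve$(\cdot,s+1)$ as the solver.

At stage $s\ge1$ the depth in Lemma 8 is $2^s$, while the logarithm of the number of points is about $d\,2^{-3s/2}$. The logarithms of the branching factors therefore sum to $O(d)$. In the last stage the point sets have size quasipolynomial in $d$.

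## 5 An Application to Lattices

The lattice isomorphism problem asks whether an orthogonal map carries one given lattice onto another. Haviv and Regev [7] solved it in time $d^{O(d)}$ for rank $d$.

**Corollary 10.** *For lattices of rank $d$ given by rational Gram matrices, one can decide isomorphism and compute generators of the automorphism groups deterministically, with $2^{O(d)}$ times polynomially many bit operations.*

## 6 Conclusion and Discussion

The equivalence between frames and canonicalizations persists under an equivariance constraint and gives an exact formula for the optimal size. For eigenvectors, the optimum is computable in polynomial time whenever the retained multiplicities are $O(\log n)$.

The result is theoretical. Its constants are not optimized, it uses space exponential in $d$, and it relies on the classification of finite simple groups. It concerns exact inputs and makes no claim of continuity, which has known obstructions [8].

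# Appendix

## A Proofs

### A.1 Results and operations used

**Permutation groups** [9, 10]. From generators of a subgroup of $S_n$, one can in deterministic polynomial time test membership and compute pointwise stabilizers, commutator subgroups and a chief series. One can also find the simple factors of a nonabelian chief factor and, if they are alternating, their natural actions. For an efficiently computable action, an orbit of size $r$, a transversal and the stabilizer are found in time $(rn)^{O(1)}$.

The lexicographically least coset representatives along the stabilizer chain of $1,\dots,n$ are computable in polynomial time. They generate the group and depend only on the group. We call them its *standard generators*.

**Babai's theorem** [6]. For an $N\times N$ matrix over an ordered alphabet, a canonical relabeling and the coset of all labelings that produce it can be computed in time $2^{(\log 2N)^{O(1)}}$.

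**Degrees of simple groups.** By the classification and [11], a nonabelian simple group with a nontrivial complex projective representation of degree at most $e$ is alternating or has order $2^{O(\log^2e)}$. There is a constant $m_0\ge9$ with the following property for $m\ge m_0$ [12, 13]. Every nontrivial irreducible projective representation of $\operatorname{Alt}(m)$ is projectively equivalent to the standard one, of degree $m-1$, or has degree at least $m^2/8$.

**Merging.** Suppose that each member of a nonempty set of labeling cosets fixes some given data. Keep the members whose relabeled data are lexicographically least, and return the smallest labeling coset containing them. Complex numbers are ordered by real part, then imaginary part. All labelings that produce the least data form a coset, so the result still fixes the data. It lies in any coset containing all the given ones. The operation is natural and takes polynomial time.

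Below, $P_F$ denotes orthogonal projection onto $F$.

### A.2 Proof of Theorem 1

A frame satisfies $G_X\mathcal F(X)=\mathcal F(X)$, so the two maps are mutually inverse. Since the actions commute, $g^{-1}hX\in h\mathcal C(X)$ if and only if $g^{-1}X\in\mathcal C(X)$. Thus $\mathcal C(hX)=h\mathcal C(X)$ is equivalent to $\mathcal F_{\mathcal C}(hX)=\mathcal F_{\mathcal C}(X)$.

The set $\Gamma_X$ is the stabilizer of $HX$ for the action of $G$ on $V/H$, so it is a group. If $\gamma X=hX$, then $\gamma\mathcal F(X)=\mathcal F(hX)=\mathcal F(X)$. Hence $\mathcal F(X)$ is a union of cosets $\Gamma_Xg$. The points $g^{-1}X$ and $g'^{-1}X$ lie in one $H$-orbit exactly when $g'\in\Gamma_Xg$, and coincide exactly when $g'\in G_Xg$. This gives both counts.

Finally, choose a representative $X^*$ of each $(G\times H)$-orbit and put
$$\mathcal C^*(X)=GX\cap HX^*.\tag{1}$$
This set is nonempty and lies in one $H$-orbit. The assignment is $G$-invariant and $H$-equivariant. ∎

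### A.3 Proof of Theorem 5

We first record how to decompose a matrix algebra.

**Lemma A.1.** *Let $\mathcal B$ be a unital $*$-algebra of operators on an $e$-dimensional Hermitian space, and let $H_1,H_2,\dots$ be a real basis of its Hermitian elements. In polynomial time one finds $H=\sum c_iH_i$, with integers $0\le c_i\le e^3$, whose spectral projections are minimal projections of $\mathcal B$.*

*Proof.* Start with $H=0$. Suppose that a spectral projection $P$ of $H$ is not minimal. Then some $PH_iP$ is not a multiple of $P$. By first-order perturbation theory, $H+\tau H_i$ has more distinct eigenvalues than $H$ for small $\tau\ne0$.

A Hermitian operator $B$ has at least $k$ distinct eigenvalues exactly when $\det(\operatorname{tr}B^{a+b})_{0\le a,b<k}\ne0$. For $B=H+\tau H_i$ and $k\le e$, this determinant has degree less than $e^2$ in $\tau$. So some $\tau\in\{1,\dots,e^2\}$ increases the number of eigenvalues. Repeat while an increase is possible, which happens fewer than $e$ times. ∎

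**Lemma A.2.** *Let $A\le S_n$ act on $E$ by an irreducible unitary representation $\rho$ of degree $e\ge2$. In time $2^{O(e)}n^{O(1)}$ one finds:*

*(a) an unordered orthogonal decomposition of $E$ into at least two parts of equal dimension, whose orbit has size at most $2^{ce^{3/4}}$ for an absolute constant $c$;*

*(b) a subspace $0\ne W\ne E$ whose orbit has size $2^{(\log 2e)^{O(1)}}$.*

*Proof.* In an ascending chief series of $A$, let $N$ be the first term that does not act by scalars, and let $N_0$ be the preceding term. The elements of $N$ that act by scalars form a normal subgroup of $A$, so this subgroup is $N_0$. Put $\bar N=N/N_0$. Let $\mathcal B$ be the linear span of $\rho(N)$, a $*$-algebra normalized by $A$.

If the center of $\mathcal B$ contains a nonscalar operator, then $A$ permutes its minimal central projections. It does so transitively, by irreducibility. Their ranges give (a), and any one range gives (b).

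Otherwise $E=E_0\otimes E_1$ and $\mathcal B=\operatorname{End}(E_0)\otimes1$, with $\dim E_0\ge2$. Let $\bar A$ be the group of automorphisms of $\mathcal B$ induced by $A$. Conjugation by an element that centralizes $\bar N$ multiplies each $\rho(x)$, $x\in N$, by a scalar. These scalars form a linear character of $\bar N$. Therefore
$$|\bar A|\le|\operatorname{Aut}\bar N|\cdot|\bar N|.\tag{2}$$
Lemma A.1 gives a decomposition $\mathcal D$ of $E$ into $\dim E_0$ parts of equal dimension, with projections in $\mathcal B$. The orbit of $\mathcal D$, and of each of its parts, has size at most $|\bar A|$.

If $\bar N$ is abelian, then the operators $\rho(x)$, for coset representatives $x$ of $N_0$, are eigenvectors for conjugation by $N$. Their characters are distinct, because the center of $\mathcal B$ is scalar. They are thus linearly independent, and $|\bar N|\le e^2$.

If $\bar N=T^h$ with $T$ nonabelian simple, then the preimages of distinct factors commute under $\rho$. Indeed, their commutators define a bicharacter of perfect groups, which is trivial. So $E_0$ is a tensor product of $h$ nontrivial irreducible projective representations of $T$. In particular $h\le\log e$.

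Consequently $|\bar N|\le2^{O(\log^3e)}$, unless $\bar N=\operatorname{Alt}(m)^h$ with $m\ge m_0$. Outside this exception, (2) and $|\operatorname{Aut}\bar N|\le|\bar N|^{\log|\bar N|}$ show that $\mathcal D$ and any of its parts give (a) and (b).

Now let $\bar N=\operatorname{Alt}(m)^h$ with $m_0\le m\le e+1$. Take $x\in N$ whose image is a 3-cycle in one factor. This image has at most $hm^3$ conjugates under $A$, and each determines its operator up to a scalar. An eigenspace of the nonscalar operator $\rho(x)$ therefore has at most $ehm^3$ translates. It is found by applying Lemma A.1 to the algebra generated by $\rho(x)$. This proves (b).

For (a), suppose first that $\dim E_0\ge m^2/8$. Then (2) gives $|\bar A|\le(m!)^{2h}h!=2^{O(\sqrt e\log^2e)}$, and $\mathcal D$ suffices.

In the remaining case $h=1$ and $E_0$ is the standard representation, spanned by the unit vertices $s_1,\dots,s_m$ of a regular simplex. Let $N_i\le N$ be the preimage of the stabilizer of $i$. The fixed space of $[N_i,N_i]$ is $F_i=s_i\otimes E_1$. These spaces are computable, and $A$ permutes them because $\operatorname{Aut}(\operatorname{Alt}(m))=S_m$.

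Put $S=\sum_{i<m}P_{F_i}$, whose eigenvalues are $1/(m-1)$ and $m/(m-1)$. The positive semidefinite operators $S^{-1/2}P_{F_i}S^{-1/2}$, $i<m$, sum to the identity, and their ranks sum to $e$. They are therefore mutually orthogonal projections. The resulting decomposition depends only on which $F_i$ was omitted, so its orbit has at most $m$ members. ∎

*Proof of Theorem 5(a).* Put $c'=c/(2^{1/4}-1)$. By induction on $e$, for arbitrary unitary actions, we construct a nonempty invariant set of axis systems whose size has logarithm at most $c'e(1-e^{-1/4})$. The case $e=1$ is trivial.

If $E$ is reducible, apply Lemma A.1 to the commutant of $A$ to decompose $E$ orthogonally into irreducibles. Take all unions of one system from each summand. The bound holds because $\sum e_i(1-e_i^{-1/4})\le e(1-e^{-1/4})$.

If $E$ is irreducible, take the decomposition from Lemma A.2(a) and its stabilizer $A'$. Choose one part $W$ in each $A'$-orbit of parts. Construct a set of systems of $W$ that is invariant under the stabilizer of $W$ in $A'$, and transport it to the other parts of that orbit. Take all unions of one system from each part. This set is $A'$-invariant, and the union of its $A$-translates has logarithmic size at most
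$$ce^{3/4}+c'e\big(1-(e/2)^{-1/4}\big)=c'e(1-e^{-1/4}).$$
So $C=2^{c'}$ works. The recursion has $O(e)$ nodes, each taking time $2^{O(e)}n^{O(1)}$.

*Proof of Theorem 5(b).* Decompose $E$ into irreducibles. In each one, take the subspace from Lemma A.2(b) or its orthogonal complement, whichever is smaller. Pass to its stabilizer and to an irreducible summand, and repeat. After at most $\log e$ rounds we reach a line. Its orbit size is at most the product of the indices, which is $2^{(\log 2e)^{O(1)}}$. This orbit spans the original irreducible summand. ∎

**Making the choices natural.** Let $Z$ be solved by $\Lambda=\lambda A$. The relabeled matrices and the group $\lambda A\lambda^{-1}$ do not depend on $\lambda\in\Lambda$. We call them the *type* of $Z$. Run the deterministic algorithms above on the type, using standard generators, and pull the output back by $\lambda$. The output sets are invariant, so the pullback does not depend on $\lambda$ and is natural. We always use Theorem 5 in this way.

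### A.4 Proof of Lemma 6

Parts (i) and (ii) adapt Luks's halving method and his dynamic programming over subsets [14].

**(i)** Concatenate the two cosets into a coset $\Lambda$ on the disjoint union $Z_1\sqcup Z_2$. It fixes the diagonal blocks of every $K_t$. For $t=1,\dots,l$ in turn, we shrink $\Lambda$ so that it also fixes the block of $K_t$ on $Z_1\times Z_2$. We drop the index $t$.

The group of $\Lambda$ acts unitarily on $E(Z_1)$ and, separately, on $E(Z_2)$. It preserves the sets of axis systems given by Theorem 5(a). A labeling encodes a line $a\subseteq E(Z_i)$ by the relabeled matrix $(\langle P_az,z'\rangle)_{z,z'\in Z_i}$. It thereby orders the lines and the axis systems.

Split $\Lambda$ according to which systems $I$ of $E(Z_1)$ and $J$ of $E(Z_2)$ come first. Replacing $\lambda$ by $\lambda g$ replaces $(I,J)$ by $g^{-1}(I,J)$. So the pieces are at most $C^{2d}$ cosets, found by an orbit computation, and the group of each piece preserves its $I$ and $J$.

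For $a\in I$ and $b\in J$, define a matrix on $Z_1\times Z_2$ by
$$K_{ab}(z,z')=\langle P_az,P_bz'\rangle.$$
These matrices sum to the block that we want to fix. The following recursion takes a coset whose group preserves sets of lines $I$ and $J$. It returns a subcoset that fixes the multiset $\{K_{ab}:a\in I,b\in J\}$. If either set is empty there is nothing to do.

Suppose that $I=\{a\}$ and $J=\{b\}$. The group acts on $a$ and on $b$ by scalars, so the matrices $K_{ab}^\lambda$ are scalar multiples of one another. They have the same multiset of entries, so there are at most $|Z_1||Z_2|$ of them. Compute this orbit and return the subcoset producing its least member.

Otherwise assume $|I|\ge|J|$, the other case being symmetric. Split the coset according to the set $I'$ of the first $\lfloor|I|/2\rfloor$ lines of $I$. As above, there are at most $2^{|I|}$ pieces, and the group of each preserves its $I'$. Apply the recursion to $(I',J)$, and then apply it to $(I\setminus I',J)$ inside the resulting coset. The outcome fixes both multisets and hence their union. Merge the outcomes with respect to this union.

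A call on $(I,J)$ makes at most $2^{|I|+1}$ calls in which $|I|$ is halved. The total number of calls is therefore $2^{O(d)}$. Merging over the initial pieces gives a subcoset of $\Lambda$ that fixes the block.

After all $t$ are processed, the coset fixes every Gram matrix on the disjoint union. Its group therefore preserves the relation of being copies of the same element. Ordering the elements of $Z_1\cup Z_2$ by their first copies gives the required coset. Every step is natural.

**(ii)** Fix an axis system $I$ of the charted space. For $T\subseteq I$, partition $Y$ into *$T$-classes*, on which the projections to all lines of $T$ are constant. For each $T$ and each $T$-class $Y'$ we solve $\bigcup_{y\in Y'}Z_y$, by downward induction on $|T|$, and store the result. For $T=I$ the classes are singletons.

For smaller $T$, consider each pair $(b,y_0)$ where $b\in I\setminus T$ and $y_0\in Y'$ maximizes $\|P_by_0\|$. The values $\langle P_by,y_0\rangle$ distinguish the $(T\cup\{b\})$-classes inside $Y'$, and hence order them. Combine their stored solutions in this order by (i). Then merge over $(b,y_0)$.

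There are at most $2^d|Y|$ table entries, each needing polynomially many applications of (i). The entry for $T=\varnothing$ solves the whole union. Finally, merge over the at most $C^d$ choices of $I$.

**(iii)** Let the maps be $\pi_1,\dots,\pi_r$. By downward induction on $i$, solve each fiber of $(\pi_1,\dots,\pi_i)$. For $i=r$ the fibers are singletons. A fiber at level $i-1$ is a union of fibers at level $i$, indexed by their values under $\pi_i$, so (ii) applies. There are polynomially many fibers. For a subset of a solved configuration $Z$, use the maps $z\mapsto z_t\in E_t(Z)$.

**(iv)** Fix a root $x$, and let $B_i$ be the graph ball of radius $i$ around it. The singleton $B_0$ is solved. If $B_i$ is solved, chart its span. The set $B_{i+1}$ is the union of the closed neighborhoods of the points of $B_i$, so (ii) solves it. By connectivity we reach the whole set. Merge over $x$. ∎

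### A.5 Proof of Lemma 7

Let there be $M$ vectors, and put $D=2d$. Their pairwise distances are at least 1, so comparing volumes gives $M\le3^D$. This suffices for $j<2^{10}$.

For $j\ge2^{10}$ we use a moment argument in the style of Sidelnikov [15]. Put $k=8+\lceil Dj^{-3/2}\rceil$ and
$$R=\binom{D+k-1}{k}\le\big(2\mathrm e\,j^{3/2}\big)^k\le j^{7k/4}.$$
Let $\xi$ be the inner product of two independent uniformly chosen members. The entrywise $k$-th power of the Gram matrix has trace $M$ and rank at most $R$. Hence $\mathbb E\,\xi^{2k}\ge1/R$.

Entrywise powers of a Gram matrix are positive semidefinite, so $\mathbb E\,\xi^{2k-1}\ge0$. Therefore
$$\frac1R\le\mathbb E|\xi|^{2k-1}\le2\,\mathbb E\max(\xi,0)^{2k-1}\le2j^{1-2k}+\frac2M.$$
Since $Rj^{1-2k}\le j^{1-k/4}\le1/4$, we obtain $M\le4R$. ∎

### A.6 Proof of Lemma 8

We define a procedure Link$(Z,\mathcal P,i)$, where $\mathcal P$ partitions a subset $Z$ into solved parts. The initial call uses the whole point set, the partition into singletons, and $i=0$.

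If $\mathcal P$ has at most one part, return. If $i=j$, call the given routine. Otherwise repeat the following round until one part remains.

1. Let $r$ be the least distance between points in different parts. For $y\in Z$, let $\mathcal N(y)$ consist of the points at distance $r$ from $y$ that lie outside the part of $y$.
2. Intersect $\mathcal N(y)$ with the parts, and solve the nonempty intersections by Lemma 6(iii). Solve $\mathcal N(y)$ by calling Link at depth $i+1$ with this partition.
3. Join $y$ to the points of its own part and to those of $\mathcal N(y)$. Solve the closed neighborhoods of this graph by Lemma 6(i), and its components by Lemma 6(iv). The components become the new parts.

The procedure is natural. Each round reduces the number of parts, so each call makes at most $N^2$ recursive calls and otherwise does cheap work. This gives the stated counts.

It remains to bound the number of parts at depth $j$. Regard the points as lying in $\mathbb R^{2d}$. We claim that in a call at depth $i\ge1$ with at least two parts, $Z$ lies on a sphere, and points in different parts subtend an angle at its center with cosine at most $1/(i+1)$. Joining parts preserves this property, so it then holds in every round of the call.

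For $i=1$, the set $\mathcal N(y)$ lies on the sphere of radius $r$ about $y$. Points in different parts are at distance at least $r$, so the cosine is at most $1/2$.

Assume the claim at depth $i$, and translate and scale the sphere to the unit sphere. Let $\beta\le1/(i+1)$ be the real inner product that corresponds to the distance $r$. If $\mathcal N(y)$ has at least two points, then $\beta>-1$. Write each $z\in\mathcal N(y)$ as $\beta y+\sqrt{1-\beta^2}\,\hat z$, where $\hat z$ is a unit vector orthogonal to $y$. Points $z,w$ in different parts have inner product at most $\beta$, so
$$\langle\hat z,\hat w\rangle_{\mathbb R}\le\frac{\beta-\beta^2}{1-\beta^2}=\frac{\beta}{1+\beta}\le\frac1{i+2}.$$
This proves the claim. At depth $j$, apply Lemma 7 to one point from each part. ∎

### A.7 Proof of Lemma 9

Let $Z$ be the point set. Order the types of its parts lexicographically, and apply Theorem 5(b) to each type. For each type and each orbit in its list, form a set $\mathcal L$ by collecting the pullbacks of that orbit to all parts of that type.

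This gives a natural list of at most $dM$ sets of lines, each of size at most $MQ(d)$. Together they span $E(Z)$, so the orthogonal projections onto their spans jointly separate $Z$. By Lemma 6(iii), it suffices to chart the span of each $\mathcal L$.

Join two lines of $\mathcal L$ when they are not orthogonal. Distinct components span orthogonal subspaces. If these are charted, then taking all unions of one system from each charts their sum, because $\prod C^{e_i}=C^{\sum e_i}$. So we may assume that $\mathcal L$ is connected.

For $\ell\in\mathcal L$, put $\hat Z_\ell=P_\ell Z\setminus\{0\}$. This set is nonempty because $\ell\subseteq E(Z)$. A line is trivially charted, so Lemma 6(iii) solves $\hat Z_\ell$. Let $\hat Z=\bigcup_\ell\hat Z_\ell$, and join two of its points when they are not orthogonal. This graph is connected. The closed neighborhood of a point on $\ell$ is
$$\bigcup_{\ell'\not\perp\ell}\hat Z_{\ell'}.\tag{3}$$

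To solve (3), let $v$ be a unit vector of $\ell$ and put
$$Y_\ell=\{P_{\ell'}v:\ \ell'\in\mathcal L,\ \ell'\not\perp\ell\}.$$
These vectors are nonzero and lie on distinct lines, so they index the terms of (3). Their Gram entries are $\operatorname{tr}(P_{\ell''}P_{\ell'}P_\ell)$, which do not depend on $v$. Thus $Y_\ell$ is a naturally defined point set of rank at most $d$ and size at most $MQ(d)$.

Solve $Y_\ell$ by one call to the solver, and chart its span. Lemma 6(ii) now solves (3), and Lemma 6(iv) solves $\hat Z$. Theorem 5(a) then charts the span of $\hat Z$, which is the span of $\mathcal L$.

We made one call for each line of each $\mathcal L$, hence at most $dM^2Q(d)$ calls. Since $|\hat Z|\le|Z|MQ(d)$, the remaining work is cheap. ∎

### A.8 Proof of Theorem 3

**One point set.** Put $S=\lceil\frac23\log d\rceil$. The inputs at stage $s$ of Algorithm 1 have rank at most $d$ and size at most $N_s$, where
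$$N_0=n,\qquad N_{s+1}=M(2^s)\,Q(d).$$
By Lemma 7,
$$\log N_{s+1}=O\big(d(s+1)2^{-3s/2}\big)+(\log 2d)^{O(1)}\qquad(0\le s\le S).$$
In particular $\log N_{S+1}=(\log 2d)^{O(1)}$, so each use of Babai's algorithm takes time $2^{O(d)}$. Moreover,
$$\sum_{s=0}^S2^s\log N_{s+1}=O\Big(d\sum_{s\ge0}(s+1)2^{-s/2}\Big)+O\big(d^{2/3}(\log 2d)^{O(1)}\big)=O(d).\tag{4}$$

By Lemmas 8 and 9, a call at stage $s$ makes at most $N_s^{2^{s+1}}dN_{s+1}^2$ calls at stage $s+1$. By (4), the product of these bounds over all stages is $2^{O(d)}n^2$.

Outside its recursive calls, a call at stage $s$ performs $O(2^sN_s^{2^{s+1}})$ cheap steps on inputs of size $2^{O(d)}n^{O(1)}$. By (4) again, this takes time $2^{O(d)}n^{O(1)}$. Hence Algorithm 1 solves point sets naturally in time $2^{O(d)}n^{O(1)}$.

**Several matrices.** Identify indices that have the same vector in every $K_t$. Append the rank-one matrix $\mu\mu^\top$, where $\mu$ records the sizes of these classes. We obtain a configuration $Z$.

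For each $t$, solve the set of distinct vectors $z_t$ and chart its span. Lemma 6(iii) then solves $Z$. Now take all labelings of the original indices that list the classes consecutively, in an order belonging to the coset on $Z$. That coset fixes the class sizes, so these labelings form a coset $\Lambda=\lambda A$. It is natural in $(K_t)_t$ and fixes every $K_t$.

If $\sigma$ is an isomorphism to another input, naturality shows that the other output is $\Lambda\sigma^{-1}$. The relabeled lists therefore agree. If $\sigma$ is an automorphism, then $\Lambda\sigma^{-1}=\Lambda$, so $\sigma\in A$. Conversely, $A$ preserves every $K_t$. Thus $A$ is the automorphism group. The bit bound is proved in Appendix B. ∎

### A.9 Proof of Theorem 2

Apply Theorem 3 to $K_t=U_tU_t^\top$, obtaining a permutation $P_0$ and generators of $\operatorname{Aut}(U)$. As in [2, Algorithm 2], let $U_t^*$ be the Gram–Schmidt orthonormalization of the first independent columns of $P_0K_tP_0^\top$.

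Then $U^*$ lies in the $G$-orbit of $P_0U$ and depends only on the $(G\times S_n)$-orbit of $U$. Define $\mathcal C^*$ by (1) with these representatives. It is optimal by Theorem 1.

Put $U_0=P_0^\top U^*$, which lies in $GU$. For $P\in S_n$, we have $PU_0\in GU$ exactly when $P\in\operatorname{Aut}(U)$. This gives the stated form of $\mathcal C^*(U)$. The frame is $\Gamma_Ug_0$, where
$$g_0=(U_t^\top U_{0,t})_t,\qquad\Gamma_U=\{(U_t^\top PU_t)_t:P\in\operatorname{Aut}(U)\}.$$
Generators of $\operatorname{Aut}(U)$ map to generators of $\Gamma_U$.

Finally, $\phi(PU_0)=P\phi(U_0)$, so the canonical average is
$$\frac1{|\operatorname{Aut}(U)|}\sum_{P\in\operatorname{Aut}(U)}P\,\phi(U_0).$$
This replaces each row of $\phi(U_0)$ by the mean over its orbit. ∎

### A.10 Proof of Proposition 4

Among the Paulus graphs, the strongly regular graphs with parameters $(25,12,5,6)$, there is one with trivial automorphism group. Its adjacency matrix $B$ has eigenvalues $12$, $2$ and $-3$, with multiplicities $1$, $12$ and $12$. The graph is regular, so its adjacency and Laplacian eigenspaces coincide. The projection for the eigenvalue $2$ is
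$$K=\tfrac15\big(B+3I-\tfrac35\mathbf 1\mathbf 1^\top\big).$$
It determines $B$, so $\operatorname{Aut}(U)$ is trivial and $a(U)=1$.

All rows of $K$ have the same diagonal entry and the same multiset of other entries. OAP therefore gives every node the same hash. Its only summary vector is a multiple of $\mathbf 1$, and $K\mathbf 1=0$. So it finds no basis. ∎

### A.11 Proof of Corollary 10

A lattice of rank $d$ has at most $2(2^d-1)$ Voronoi-relevant vectors. They generate the lattice and are preserved by isometries. They can be computed deterministically with $2^{O(d)}$ times polynomially many bit operations [16].

Lattice isometries therefore correspond exactly to bijections between these sets that preserve inner products. Apply Theorem 3 to their rational Gram matrices and compare the canonical forms. ∎

## B Bit complexity

We simulate the same algorithm with algebraic numbers. Real and imaginary parts are stored by minimal polynomials and isolating intervals. Arithmetic, comparisons and root isolation then take time polynomial in the degrees of the fields involved and in the absolute logarithmic heights of the numbers. It suffices to bound these degrees and heights.

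Call a *step* a bounded number of operations on matrices of order $(2d)^{O(1)}$, together with the adjunction of at most one real eigenvalue or square root. The operations allowed are linear combinations, products, powers up to $2d$, inverses, kernels and characteristic polynomials. A step multiplies the field degree by at most $2d$. By the standard height bounds for determinants and roots [17, Chapter 1], it multiplies one plus the largest height by $(2d)^{O(1)}$. Intermediate values in Gaussian elimination are ratios of minors and obey the same bound.

**Group elements and subspaces.** We work in a basis chosen among the points, with its Gram matrix as the inner product. The matrix of a group element is always computed afresh from its permutation, so it is one step away from the Gram entries. Vectors are stored as combinations of at most $d$ points. Applying a group element then only changes which points carry the coefficients.

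**Axes and lines.** Each round in the proof of Theorem 5 produces any one of its subspaces in a bounded number of steps. To see this, choose bases of the algebras spanned by groups among the group elements, and note that Lemma A.1 uses small integer coefficients. In the simplex case, $S^{-1/2}$ requires only $\sqrt m$, up to a scalar. The dimension halves at least every second round. Hence any one axis or line is $O(\log 2d)$ steps away from the Gram entries.

**Derived point sets.** In Lemma 9, all lines of one set $\mathcal L$ are copies of a single line and use the same coefficients. So all Gram entries of $\hat Z$ and of $Y_\ell$ lie in one field, $O(\log 2d)$ steps away from the Gram entries of $Z$. No other routine creates new point sets with new Gram entries. There are $O(\log 2d)$ stages, and recursive calls return only permutations.

**Comparisons.** We never form a field containing all axes of a system. Lemma 6(i) compares individual lines and individual matrices $K_{ab}$, and Lemma 6(ii) compares projections one axis at a time. Orbit computations compare two subspaces at a time. Thus each operation involves the fields of boundedly many axes or subspaces. No arithmetic operation mixes different input matrices $K_t$.

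Every number formed is therefore $O(\log^2 2d)$ steps away from the input. Its degree and height are at most $2^{O(\log^3 2d)}$ times a polynomial in the input length. This proves the bit bound in Theorem 3. ∎

## C Related work

### C.1 Frames and canonicalization

Lin et al. [18] obtain minimal frames from single canonical forms. Theorem 1 is elementary: it amounts to applying the coset argument of [2, 18] to the action of $G$ on $V/H$. The substance of this paper is the algorithm behind Theorems 2 and 3. For $d=1$, a polynomial-time canonical representative as in Theorem 2(3) is given in [3].

### C.2 Techniques

Canonization by labeling cosets, including merging, comes from Babai and Luks [19] and Schweitzer and Wiebking [20]. Luks [14] obtained a single-exponential bound for hypergraph isomorphism, and [21] extended it to many small color classes. In those problems the unordered coordinates are part of the input. Here they have to be found.

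Closest-pair graphs and kissing-number bounds are established tools for congruence testing; see [22]. Passing repeatedly to nearest neighbors is the classical construction of derived spherical codes. The case analysis in Lemma A.2 follows the usual Clifford-theoretic approach to quantitative forms of Jordan's theorem, as in [23]. Our contribution is to alternate nested neighborhoods with compression to short orbits of lines, and to combine the pieces through unordered axis systems.

### C.3 Isomorphism problems

Using Voronoi-relevant vectors to canonize lattices appears in [24]. The line of work on graphs with bounded eigenvalue multiplicity, begun in [25], assumes a bound on the multiplicities across the spectrum. A Gram matrix of rank $d$ has a kernel of dimension $n-d$, so it does not satisfy such a bound.

Recent preprints give graph isomorphism algorithms with running times $n^{O(\log n)}$ [26] and $n^{o(\log n)}$ [27]. For the $n=2^{\Theta(d)}$ points that arise from lattices, these yield $2^{O(d^2)}$ and $2^{o(d^2)}$, compared with $2^{O(d)}$ here.
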